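\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\supp}{\mathop{\mathrm{supp}}}
\newcommand{\rank}{\mathop{\mathrm{rank}}}

\begin{document}

\title{Triangular Decomposition of Matrices in a Noncommutative Domain and the F{\o}lner Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Triangular Decomposition and the F{\o}lner Function}
\institute{}
\maketitle

\begin{abstract}
We study the fraction-free decomposition $A=LDU$ in noncommutative domains, where there are no minors to bound the size of the factors. Let the domain be a group algebra, or more generally a crossed product, of a finitely generated amenable group $G$ over a field. Consider $m\times m$ matrices of degree one in the generators. If the field of constants is infinite, we prove that the worst-case number of terms needed in an entry of $L$ or $U$ is the F{\o}lner function of $G$, up to constant factors in its value and its argument. The lower bound comes from an explicit underdetermined system in which the support of every nonzero solution is a F{\o}lner set. Over any field, such a domain has decompositions with polynomially many terms if and only if $G$ is virtually nilpotent.
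\end{abstract}

\section{Introduction}

Fraction-free elimination is usually studied in commutative domains. There it is controlled by Sylvester's identity: the entries that it produces are minors of the input \cite{Bar}.

Malaschonok and Scherbinin \cite{MS} use this to write every matrix over a commutative domain as $A=LDU$. The factors $L$ and $U$ are triangular matrices over the domain, and $D$ has at most one nonzero entry in each row and column. This form gives both the LU decomposition and the generalized Bruhat decomposition of Grigoriev \cite{G81}.

Systems of linear functional equations lead to matrices over noncommutative domains. Fraction-free algorithms are known for Ore polynomials \cite{BCL,LS}, and degree bounds are known for differential operators \cite{G05}. But minors are no longer available, and one has to ask what determines the size of the factors.

We answer this question for domains that are crossed products $K*G$ of a field and a finitely generated amenable group. Examples are Laurent polynomial rings, quantum tori, group algebras without zero divisors, and rings of operators built from shifts and dilations. Let $G$ have $r$ generators and F{\o}lner function $\Phi$. Let $T(m)$ be the worst-case number of terms needed in an entry of $L$ or $U$, for $m\times m$ matrices of degree one. If the field of constants is infinite, for instance in characteristic zero, then
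$$
\tfrac12\,\Phi\Big(\Big\lfloor \frac{m}{2r(r+1)}\Big\rfloor\Big)\ \le\ T(m)\ \le\ 2\,\Phi(rm)
\qquad (m\ge 2r(r+1)).
$$
The lower bound holds for almost all matrices with constant coefficients and for every order of pivots. For a finite field of constants we prove a weaker lower bound. It still shows that $T$ is polynomially bounded only for virtually nilpotent groups.

The upper bound rests on a dimension count of Tamari \cite{Tam}, see also \cite{DLMSY,G05}. We turn it into a deterministic algorithm that needs three eliminations over $K$ once a F{\o}lner set is given.

The main result is the lower bound. The closest earlier work is by Bartholdi and Kielak \cite{BK}: a group algebra without zero divisors is an Ore domain only if the group is amenable. See \cite{KL} for graded rings. That theorem is qualitative. It decides whether fractions exist, and it states no bound on their size when they do. Gromov \cite{Gr08} compares F{\o}lner sets with almost invariant subspaces of the group algebra, but a single solution of a system does not come with such a subspace. We give a system with $rn$ unknowns and $rn-1$ equations in which the support of every nonzero solution is itself a F{\o}lner set with parameter $n$. This also gives a short new proof of the theorem of Bartholdi and Kielak.

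\section{Preliminary. Crossed Products and F{\o}lner Sets}

A domain is an associative ring with $1\ne0$ and without zero divisors. It is an {\it Ore domain} if any two nonzero elements have a nonzero common right multiple and a nonzero common left multiple. Such a domain has a skew field of fractions, in which finitely many elements have a common denominator on either side.

Fields are commutative. We fix $\omega>2$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ field operations.

\begin{theorem}[Decomposition over a field]\label{t:field}
A matrix over a field with at most $m$ rows and columns can be written as $LDU$ by a deterministic algorithm in $O(m^\omega)$ operations. Here $L$ and $U$ are invertible lower and upper triangular matrices, and $D$ has at most one nonzero entry in each row and column.
\end{theorem}

For proofs see \cite{M10,MS,DPS}.

Let $G$ be a group generated by distinct elements $s_1,\dots,s_r\neq1$, and put $S=\{1,s_1,\dots,s_r\}$. A {\it crossed product} $R=K*G$ is a ring that contains the field $K$ and has a right $K$-basis of units $\bar g$, $g\in G$, such that
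$$
\bar 1=1,\qquad K\bar g=\bar gK,\qquad \bar g\,\bar h=\overline{gh}\;\gamma(g,h),\quad \gamma(g,h)\in K\setminus\{0\}.
$$
The elements of $K$ that commute with all $\bar g$ form the {\it field of constants} $K_0$. It is central in $R$ and contains the prime field. For the group algebra $K[G]$ we have $K_0=K$ and $\gamma=1$.

We write $x=\sum_g\bar g\,x(g)$ and $\supp x=\{g: x(g)\ne0\}$. The {\it number of terms} of $x$ is $|\supp x|$. The support of a vector is the union of the supports of its entries. Note that
\begin{equation}\label{e:shift}
(\bar s\,x)(sg)=\gamma(s,g)\,x(g).
\end{equation}
A matrix has {\it degree one} if the supports of all its entries lie in $S$.

\begin{definition}[F{\o}lner function]
A finite nonempty set $F\subset G$ is an {\bf $n$-F{\o}lner set} if
$$
\frac1r\sum_{i=1}^r|s_iF\setminus F|\le\frac{|F|}{n}.
$$
The least size of such a set is denoted by $\Phi(n)$. The group is {\bf amenable} if $n$-F{\o}lner sets exist for all $n$.
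\end{definition}

We write $f\preceq g$ if $f(n)\le Cg(C'n)$ for some positive integers $C,C'$ and all $n$. We write $f\simeq g$ if $f\preceq g$ and $g\preceq f$. Up to $\simeq$, the function $\Phi$ is the usual F{\o}lner function and does not depend on the generators. Let $\mathcal B(n)$ be the ball of radius $n$ in the word metric. The following facts are used only in the applications.

\begin{theorem}[Known estimates]\label{t:known}

\noindent{\rm(a)} $|\mathcal B(n)|\preceq\Phi(n)$ {\rm\cite{CS}}.

\noindent{\rm(b)} $|\mathcal B(n)|$ is polynomially bounded if and only if $G$ is virtually nilpotent. In that case $|\mathcal B(n)|=\Theta(n^\kappa)$ for an integer $\kappa$, the growth degree {\rm\cite{Bass,Gr81}}.

\noindent{\rm(c)} $\Phi(n)\simeq e^n$ for polycyclic groups of exponential growth {\rm\cite{Pit}}.

\noindent{\rm(d)} $\Phi(n)\simeq n^{n^d}$ for $\mathbb Z\wr\mathbb Z^d$. If $G_0=\mathbb Z$ and $G_{h+1}=\mathbb Z\wr G_h$, then for $G_h$ we have $\exp_h\preceq\Phi$, where $\exp_h$ is the $h$-fold iterated exponential {\rm\cite{Er}}.
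\end{theorem}

\begin{remark}
If $G$ is amenable and $K*G$ is a domain, then it is an Ore domain \cite{Tam}. Indeed, for nonzero $a,b$ choose $F$ with $|(\supp a\cup\supp b)F|<2|F|$. Then $ax=by$ has a nonzero solution with support in $F$, by counting dimensions. The left condition is symmetric.

The ring $K*G$ is a domain whenever $G$ is left orderable. This covers torsion-free nilpotent groups, poly-$\mathbb Z$ groups and the groups in (d).
\end{remark}

\section{Triangular decomposition without commutativity}

Let $R$ be a subring of a skew field $Q$. Ranks of matrices over $R$ are taken over $Q$. We consider square matrices, since a rectangular one can be padded with zeros.

\begin{definition}[Triangular decomposition]
A {\bf triangular decomposition} of $A\in R^{m\times m}$ is an equality $A=LDU$. Here $L$ and $U$ are lower and upper triangular matrices over $R$ with nonzero diagonal entries, and $D$ is a matrix over $Q$ with at most one nonzero entry in each row and column.
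\end{definition}

Our lower bounds put no further condition on $D$. In the decompositions that we construct, the nonzero entries of $D$ are inverses of elements of $R$, as in \cite{MS}.

We start from ordinary elimination over $Q$. Put $A^{(0)}=A$. If $A^{(k-1)}\ne0$, let $i_k$ be the index of its first nonzero row, and let $j_k$ be the position of the first nonzero entry $d_k$ in this row. Let $u_k$ be row $i_k$ and $c_k$ be column $j_k$ of $A^{(k-1)}$. Put
$$
A^{(k)}=A^{(k-1)}-c_kd_k^{-1}u_k .
$$
This step makes row $i_k$ and column $j_k$ zero, and it keeps zero rows and columns zero. So the $i_k$ increase, the $j_k$ are distinct, and for some $\rho\le m$ we get
\begin{equation}\label{e:sum}
A=\sum_{k=1}^\rho c_kd_k^{-1}u_k .
\end{equation}
The column $c_k$ is zero above position $i_k$, and the row $u_k$ is zero to the left of position $j_k$. We call the pairs $(i_k,j_k)$ the {\it pivots} of $A$.

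A nonzero column $w$ is a {\it $k$-th eliminating column} if it is zero outside the positions $j_1,\dots,j_k$ and $(Aw)_{i_l}=0$ for all $l<k$. A nonzero row $y$ is a {\it $k$-th eliminating row} if it is zero outside the positions $i_1,\dots,i_k$ and $(yA)_{j_l}=0$ for all $l<k$.

\begin{lemma}[Eliminating vectors]\label{l:elim}

\noindent{\rm(a)} The rank of each leading $i\times j$ submatrix of $A$ is the number of pivots in it.

\noindent{\rm(b)} Eliminating columns and rows exist over $Q$ for $k=1,\dots,\rho$.

\noindent{\rm(c)} Let $w^k$ and $y^k$, $k=1,\dots,\rho$, be eliminating columns and rows over $R$. Let column $i_k$ of $L$ be $Aw^k$, and let row $j_k$ of $U$ be $y^kA$. Take the other columns of $L$ and rows of $U$ from the identity matrix. Let the only nonzero entries of $D$ be
\begin{equation}\label{e:delta}
D_{i_kj_k}=\delta_k^{-1},\qquad \delta_k=y^k_{i_k}\,L_{i_ki_k}.
\end{equation}
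Then $A=LDU$ is a triangular decomposition.
\end{lemma}

\begin{proof}
Insert the $c_k$ as columns $i_k$ of an identity matrix, and the $u_k$ as rows $j_k$ of another one. Then \eqref{e:sum} reads $A=L_0D_0U_0$, where $L_0$ and $U_0$ are invertible lower and upper triangular matrices over $Q$, and $D_0$ is nonzero exactly at the pivots. Such triangular factors do not change the ranks of leading submatrices. This proves (a).

By induction on $k$, each column of $A^{(k)}$ is the same column of $A$ plus a right linear combination of the columns $j_1,\dots,j_k$ of $A$. So $c_k=Az^k$, where $z^k$ is zero outside $j_1,\dots,j_k$ and $z^k_{j_k}=1$. This $z^k$ is an eliminating column. The argument for rows is symmetric, and (b) follows.

Restrict \eqref{e:sum} to the rows $i_1,\dots,i_{k-1}$ and columns $j_1,\dots,j_{k-1}$, in this order. Since $(c_l)_{i_h}=0$ and $(u_l)_{j_h}=0$ for $h<l$, this submatrix is a product of an invertible lower triangular, an invertible diagonal and an invertible upper triangular matrix. So it is invertible, and a $k$-th eliminating column is determined by its entry $j_k$. Hence $w^k=z^k\beta_k$ with $\beta_k\ne0$, and $Aw^k=c_k\beta_k$. In the same way $y^kA=\alpha_ku_k$ with $\alpha_k=y^k_{i_k}\ne0$. Thus $L$ and $U$ are triangular with nonzero diagonals, $\delta_k=\alpha_kd_k\beta_k$, and
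$$
LDU=\sum_k c_k\beta_k\,(\alpha_kd_k\beta_k)^{-1}\,\alpha_ku_k=A .
$$
\qed
\end{proof}

Conversely, a decomposition contains the solution of an underdetermined system.

\begin{lemma}[A column of $L$ gives a solution]\label{l:col}
Let $A=LDU$ be a triangular decomposition, and let $B$ consist of the first $N$ columns of $A$. Suppose that $CB=I_N$ for a matrix $C$ over $R$. Then some column $\ell$ of $L$ satisfies $\ell=Bx$ with $x=C\ell\in R^N\setminus\{0\}$, and the first $N-1$ rows of $B$ annihilate $x$.
\end{lemma}

\begin{proof}
Let $D'$ consist of the first $N$ columns of $D$, and let $U'$ be the leading $N\times N$ block of $U$. Then $B(U')^{-1}=LD'$. Since $B$ has a left inverse, no column of $D'$ is zero. The $N$ nonzero entries of $D'$ lie in distinct rows, so one of them lies in a row $i\ge N$. Therefore column $i$ of $L$ has the form $\ell=Bx$ with $x\in Q^N$. This column is nonzero and its first $N-1$ entries vanish. Finally, $x=CBx=C\ell\in R^N$. \qed
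\end{proof}

\begin{corollary}[Existence]
All square matrices over $R$ have triangular decompositions if and only if $R$ is an Ore domain.
\end{corollary}

\begin{proof}
In an Ore domain we clear the denominators of the eliminating vectors and apply Lemma~\ref{l:elim}. Conversely, let $a,b\ne0$. Apply Lemma~\ref{l:col} with $N=2$ to the matrix with rows $(a,b,0)$, $(1,0,0)$, $(0,1,0)$. It gives a nonzero solution of $ax_1+bx_2=0$. The left condition follows by transposition, over the opposite ring. \qed
\end{proof}

\begin{definition}[Size of the decomposition]
Let $R=K*G$ be an Ore domain. We denote by $T(m)$ the least number such that every $m\times m$ matrix of degree one has a triangular decomposition with at most $T(m)$ terms in each entry of $L$ and $U$.
\end{definition}

\begin{theorem}[Main theorem]\label{t:main}
Let $G=\langle s_1,\dots,s_r\rangle$ be amenable, and let $K*G$ be a domain.

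\noindent{\rm(i)} $T(m)\le2\Phi(rm)$.

\noindent{\rm(ii)} If $K_0$ is infinite, then $T(m)\ge\frac12\Phi(n)$ for $m\ge2r(r+1)n$. Hence $T\simeq\Phi$.

\noindent{\rm(iii)} For any $K$, we have $T(m)\ge\Phi(n)/m$ for $m\ge C_r\,n^3\log(2n)$, where $C_r$ depends only on $r$.
\end{theorem}

Part (i) is proved in Section~\ref{s:alg}. Parts (ii) and (iii) are proved in Section~\ref{s:low}.

\section{LDU Algorithm with almost invariant subspaces}\label{s:alg}

In this section $R$ is any Ore domain that contains a field $K$, not necessarily central.

\medskip
\noindent{\it Input:} A matrix $A=(a_{ij})\in R^{m\times m}$, and nonzero finite-dimensional right $K$-subspaces $X,X'$ and left $K$-subspaces $Y,Y'$ of $R$, such that for all $i,j$
\begin{equation}\label{e:pair}
\begin{array}{ll}
a_{ij}X\subset X',\qquad & \dim X'\le(1+1/m)\dim X,\\[2pt]
Ya_{ij}\subset Y',\qquad & \dim Y'\le(1+1/m)\dim Y.
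\end{array}
\end{equation}
The multiplications by the $a_{ij}$ are given as matrices over $K$ in bases of these subspaces.

\noindent{\it Output:} A triangular decomposition $A=LDU$.

\medskip
For an $i\times j$ matrix $B$ made of entries of $A$, let $\widehat B$ be the block matrix over $K$ of the map $X^j\to(X')^i$, $x\mapsto Bx$.

\smallskip
\noindent 1. {\it Pivots.} Decompose $\widehat A$ by Theorem~\ref{t:field}. From the middle factor read off the rank $\widehat\rho(i,j)$ of the first $i$ block rows and $j$ block columns, for $0\le i,j\le m$. Put $\rho(i,j)=\lfloor\widehat\rho(i,j)/\dim X\rfloor$. List the pairs with
$$
\rho(i,j)-\rho(i-1,j)-\rho(i,j-1)+\rho(i-1,j-1)=1
$$
as $(i_1,j_1),\dots,(i_\rho,j_\rho)$, by increasing $i$. Form $B=(a_{i_kj_l})_{k,l=1}^{\rho}$.

\smallskip
\noindent 2. {\it Columns.} Decompose $\widehat B=L_1D_1U_1$ over $K$. For each $k\le\rho$ choose, among the first $k\dim X$ columns of $U_1^{-1}$, one whose image under $\widehat B$ is zero in the first $k-1$ block rows. Read it as a vector in $X^\rho$. Place its entries at the positions $j_1,\dots,j_\rho$ of a column $w^k\in X^m$ that is zero elsewhere.

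\smallskip
\noindent 3. {\it Rows.} In the same way obtain rows $y^k\in Y^m$ from the map $Y^\rho\to(Y')^\rho$, $y\mapsto yB$, using the positions $i_1,\dots,i_\rho$.

\smallskip
\noindent 4. {\it Result:} the matrices $L$, $D$, $U$ of Lemma~\ref{l:elim}(c). Each $\delta_k$ is returned as the product of its two factors in \eqref{e:delta}.

\begin{theorem}[Correctness and complexity]\label{t:alg}
The algorithm returns a triangular decomposition in $O((mf)^\omega)$ operations in $K$, where $f=\max(\dim X,\dim Y)$. The entries of $L$ lie in $X'\cup\{1\}$, and those of $U$ lie in $Y'\cup\{1\}$. Each $\delta_k$ is the product of an element of $Y$ and an element of $X'$.
\end{theorem}

\begin{proof}
Let a submatrix $Z$ of $A$ have rank $h$. It has $h$ right independent columns, and these give an injective map on $X^h$. It also has $h$ rows of which all other rows are left linear combinations, and these rows determine the kernel. Hence
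$$
h\dim X\le\rank\widehat Z\le h\dim X'.
$$
For $h<m$ the right side is less than $(h+1)\dim X$, by \eqref{e:pair}. For $h=m$ we have $\rank\widehat Z=m\dim X$. So Step 1 finds the ranks of the leading submatrices of $A$, and by Lemma~\ref{l:elim}(a) it finds the pivots. (For the limit form of this rank formula see \cite{El}.)

In Step 2 the nonzero columns of $\widehat BU_1^{-1}=L_1D_1$ have their first nonzero entries in distinct rows. Since $(k-1)\dim X'<k\dim X$, the required column exists. It is nonzero, and it is zero outside the first $k$ blocks because $U_1^{-1}$ is upper triangular. So $w^k$ is a $k$-th eliminating column. Step 3 is symmetric, and Lemma~\ref{l:elim}(c) applies.

The work consists of three decompositions, two triangular inversions and two products, which give all $Aw^k$ and $y^kA$. All these matrices over $K$ have $O(mf)$ rows and columns. \qed
\end{proof}

\begin{proof}[of Theorem \ref{t:main}(i)]
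Take an $rm$-F{\o}lner set $F$ of size $\Phi(rm)$. Then $|SF|\le(1+1/m)|F|$. Since
$$
|F^{-1}s_i\setminus F^{-1}|=|s_i^{-1}F\setminus F|=|s_iF\setminus F|,
$$
we also have $|F^{-1}S|\le(1+1/m)|F|$. Let $X$, $X'$, $Y$, $Y'$ consist of the elements with support in $F$, $SF$, $F^{-1}$, $F^{-1}S$ respectively. Then \eqref{e:pair} holds for every matrix of degree one, and Theorem~\ref{t:alg} applies. \qed
\end{proof}

\section{Lower bounds}\label{s:low}

\subsection{A system whose solutions have F{\o}lner supports}

Here $R=K*G$ is any crossed product. It may have zero divisors, and $G$ need not be amenable. Fix $n\ge1$ and put $N=rn$. We use the following data:

\begin{itemize}
\item a (non-archimedean) valuation $v$ of $K$;
\item a nonzero constant $t\in K_0$ with $v(t)>0$;
\item $2N$ columns $a_{ij},b_{ij}\in K_0^{N-1}$, where $1\le i\le r$ and $1\le j\le n$. Their entries have nonnegative valuation, and any $N-1$ of the columns are linearly independent over the residue field.
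\end{itemize}

For example, the residues may be the columns $(1,\xi,\dots,\xi^{N-2})^{\mathsf T}$ for $2N$ distinct elements $\xi$. We call these Vandermonde columns. Let $H$ be the $(N-1)\times N$ matrix of degree one with columns
\begin{equation}\label{e:H}
H_{ij}=a_{ij}+t^{\,j}\,b_{ij}\,\bar s_i .
\end{equation}

The coefficients of a solution of $Hx=0$ can be placed on the edges of the Cayley graph, $n$ on each edge, with a Vandermonde check at each vertex. This is the layout of the codes of Tanner \cite{Tan} and of Sipser and Spielman \cite{SS}. The additional ingredient is the factors $t^j$. Because of them, at most one coefficient on an edge can be dominant at both of its ends.

\begin{theorem}[F{\o}lner supports]\label{t:key}
If $x\in R^N$ is nonzero and $Hx=0$, then $\supp x$ is an $n$-F{\o}lner set.
\end{theorem}

\begin{proof}
Put
$$
E_i=\bigcup_j\supp x_{ij},\qquad E=\bigcup_iE_i=\supp x,\qquad F=\bigcup_i(E_i\cup s_iE_i).
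$$
The {\it local values} at $g\in G$ are the $2N$ elements $x_{ij}(g)$ and $t^j(\bar s_ix_{ij})(g)$ of $K$, distinguished by their positions in this list. At least one of them is nonzero exactly when $g\in F$. For $g\in F$ let $\varphi(g)$ be their least valuation. A local value at $g$ is {\it dominant} if its valuation equals $\varphi(g)$. We count the dominant values in two ways.

\smallskip
{\it By vertices.} Let $g\in F$. The coefficient of $\bar g$ in $Hx=0$ is
$$
\sum_{i,j}a_{ij}\cdot x_{ij}(g)+\sum_{i,j}b_{ij}\cdot t^j(\bar s_ix_{ij})(g)=0 .
$$
Divide by a dominant value and pass to the residue field. We get a nontrivial linear relation between the residues of the $2N$ columns. Its nonzero coefficients correspond exactly to the dominant values. Any $N-1$ of the columns are independent, so there are at least $N$ dominant values at $g$.

\smallskip
{\it By edges.} Let $g\in E_i$. Attach to the pair $(i,g)$ the following $2n$ local values, written by means of \eqref{e:shift}:
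$$
x_{ij}(g)\ \hbox{ at } g,\qquad t^j\gamma(s_i,g)\,x_{ij}(g)\ \hbox{ at } s_ig,\qquad j=1,\dots,n.
$$
Every nonzero local value is attached to one such pair. If both values with index $j$ are dominant, then
$$
j\,v(t)=\varphi(s_ig)-\varphi(g)-v(\gamma(s_i,g)).
$$
The right side does not depend on $j$, so this happens for at most one $j$. Thus at most $n+1$ dominant values are attached to $(i,g)$.

\smallskip
The two counts give
\begin{equation}\label{e:count}
rn\,|F|\le(n+1)\sum_i|E_i| .
\end{equation}
Since $s_iE_i\subset F$, the set $s_iE\setminus E$ lies in $s_i(E\setminus E_i)\cup(F\setminus E)$. So it has at most $|F|-|E_i|$ elements. By \eqref{e:count},
$$
\sum_i|s_iE\setminus E|\ \le\ r|F|-\sum_i|E_i|\ \le\ \frac1n\sum_i|E_i|\ \le\ \frac{r|E|}{n}.
$$
\qed
\end{proof}

\begin{remark}
For $G=\mathbb Z$ with $r=1$ we have $\Phi(n)=n$. Cramer's rule gives a solution of degree at most $n-1$, so in this case the bound $|\supp x|\ge\Phi(n)$ is attained.
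\end{remark}

\begin{corollary}[Explicit integer matrices]\label{c:int}
Let $K$ have characteristic zero. There is an $(N-1)\times N$ matrix $H$ of degree one, with integer coefficients of $O(n\log(2N))$ bits that depend only on $r$ and $n$, for which the conclusion of Theorem~\ref{t:key} holds. If $R$ lies in a skew field, then in every triangular decomposition of the matrix
\begin{equation}\label{e:stack}
\left(\begin{array}{cc}H&0\\ I_N&0\\ 0&0\end{array}\right)
\end{equation}
of order $m\ge2N-1$, the support of some column of $L$ is an $n$-F{\o}lner set.
\end{corollary}

\begin{proof}
Choose a prime $p$ with $2N\le p<4N$, and extend the $p$-adic valuation from $\mathbb Q$ to $K$. This is possible by Chevalley's extension theorem. Take $t=p$ and the Vandermonde columns for $\xi=1,\dots,2N$, reduced modulo $p$. Lemma~\ref{l:col} gives a column of $L$ that consists of zeros and a nonzero solution of $Hx=0$. \qed
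\end{proof}

\subsection{The field of constants is infinite}

The matrix \eqref{e:stack} becomes easy when its rows are permuted. We now show that almost every matrix is hard in every order. This proves Theorem~\ref{t:main}(ii).

\begin{theorem}[Almost all matrices, all orders of pivots]\label{t:gen}
Let $G$ be amenable, $K*G$ be a domain, $K_0$ be infinite, and $m\ge2r(r+1)n$. Among the matrices $A=\sum_{s\in S}A_s\bar s$ with $A_s\in K_0^{m\times m}$ there is a nonempty Zariski open set with the following property. For $A$ in this set, any permutation matrices $P_1,P_2$, and any triangular decomposition $P_1AP_2=LDU$, some entry of $L$ has at least $\frac12\Phi(n)$ terms.
\end{theorem}

\begin{proof}
Let $N=rn$. Consider two properties of $A$, both invariant under permutations of rows and columns.

\smallskip
\noindent($\alpha$) No $(N-1)\times N$ submatrix of $A$ annihilates a nonzero $x\in R^N$ with $|\supp x|<\Phi(n)$.

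\noindent($\beta$) For any $N$ column indices, the $m\times(r+1)N$ matrix formed by these columns of all the $A_s$ has no zero minor of order $(r+1)N$.

\smallskip
{\it Both properties hold on a nonempty open set.} Since $K_0$ is infinite, it is enough to derive them from the nonvanishing of finitely many nonzero polynomials over $K_0$. For ($\beta$) this is clear.

Let $Z=\sum_sZ_s\bar s$ be an $(N-1)\times N$ matrix, and let $\zeta$ be the list of its constant coefficients. For a nonempty $E\subset G$ with $|E|<\Phi(n)$, restrict the map $x\mapsto Zx$ to vectors with support in $E$. By \eqref{e:shift}, the entries of its matrix $Z_E(\zeta)$ are $K$-linear forms in $\zeta$.

Apply Theorem~\ref{t:key} in $K(t)*G$, where $t$ is a central indeterminate, $v$ is the $t$-adic valuation, and the Vandermonde columns are taken over $K_0$. No subset of $E$ is an $n$-F{\o}lner set. So $Z_E$ has full column rank when $\zeta$ is the list of coefficients of $H$. Hence some minor of order $N|E|$ of $Z_E$ is a nonzero polynomial in $K[\zeta]$. Expand it in a basis of $K$ over $K_0$ and keep one nonzero component. This is a polynomial in $K_0[\zeta]$ whose nonvanishing at a point over $K_0$ makes $Z_E$ injective.

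Only finitely many sets $E$ have to be considered. Join $g$ and $h$ by an edge if $Sg\cap Sh\ne\emptyset$. The restriction of a solution of $Zx=0$ to a connected component of its support is again a solution. Multiplying it on the right by some $\bar g^{-1}$, we may assume that the support contains $1$. There are finitely many connected sets that contain $1$ and have fewer than $\Phi(n)$ elements. There are also finitely many submatrices of $A$, and the claim follows.

\smallskip
{\it The properties imply the bound.} We may assume $P_1=P_2=I$. Let $B=\sum_sB_s\bar s$ consist of the first $N$ columns of $A$. By ($\beta$) there is a matrix $C$ over $K_0$ with $CB_1=I_N$ and $CB_s=0$ for $s\ne1$. So $CB=I_N$. Take $\ell=Bx$ from Lemma~\ref{l:col}. Since $x=C\ell$ and $C$ is constant, $\supp x\subset\supp\ell$. By ($\alpha$) we get $|\supp\ell|\ge\Phi(n)$.

For $g\in\supp\ell$ the vector
$$
\ell(g)=\sum_{s\in S}B_s\cdot(\bar sx)(g)\in K^m
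$$
is a nonzero combination of the columns of the matrix in ($\beta$). So it has fewer than $(r+1)N\le m/2$ zero entries. The $m$ entries of $\ell$ therefore have at least $\frac m2\Phi(n)$ terms in total. \qed
\end{proof}

\subsection{The field of constants is arbitrary}

\begin{proof}[of Theorem \ref{t:main}(iii)]
In characteristic zero the claim follows from Corollary~\ref{c:int}. Let the characteristic be $p$, and put $N=rn$, $e=\lceil\log_2 2N\rceil$, $d=(n+1)e$. Take a central indeterminate $z$ and an irreducible $t\in\mathbb F_p[z]$ of degree $e$. Extend the $t$-adic valuation from $\mathbb F_p(z)$ to $K(z)$.

The field $\mathbb F_p[z]/(t)$ has at least $2N$ elements. Lift $2N$ Vandermonde columns from it to columns of polynomials of degree less than $e$. Then \eqref{e:H} defines a matrix $H$ over $K(z)*G$ whose degree in $z$ is less than $d$.

Look for solutions $x=\sum_{h=0}^{Nd-1}x_hz^h$ with $x_h\in R^N$. Comparing powers of $z$ gives a system of degree one over $R$. It has $N'=N^2d$ unknowns and at most $(N-1)(N+1)d<N'$ equations. Add zero equations to obtain an $(N'-1)\times N'$ matrix $H'$. A solution of this system has the same support as the corresponding $x$. So, by Theorem~\ref{t:key}, the support of each nonzero solution is an $n$-F{\o}lner set.

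Now use $H'$ and $I_{N'}$ in \eqref{e:stack}, and apply Lemma~\ref{l:col}. For $m\ge2N'-1$, some column of $L$ has support of size at least $\Phi(n)$. One of its entries has at least $\Phi(n)/m$ terms. Finally, $2N'\le C_r\,n^3\log(2n)$. \qed
\end{proof}

\begin{remark}
The constructions of $H$ and $H'$ do not use amenability. If $G$ is not amenable, then for large $n$ these matrices have more columns than rows and zero kernel. This is impossible over an Ore domain. So we recover the theorem of \cite{BK} for finitely generated groups, in every characteristic.
\end{remark}

\section{Size of the factors in particular domains}

\begin{corollary}[Polynomial size]\label{c:poly}
Let $G$ be finitely generated and amenable, and let $K*G$ be a domain, where $K$ is any field. Then $T$ is polynomially bounded if and only if $G$ is virtually nilpotent. In that case $T(m)=O(m^\kappa)$, where $\kappa$ is the growth degree, and $T(m)=\Theta(m^\kappa)$ if $K_0$ is infinite.
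\end{corollary}

\begin{proof}
If $T$ is polynomially bounded, then so is $\Phi$, by Theorem~\ref{t:main}(iii). By Theorem~\ref{t:known}(a,b) the group is virtually nilpotent.

Conversely, let $|\mathcal B(h)|=\Theta(h^\kappa)$. Then $|\mathcal B(2h)|\le C|\mathcal B(h)|$, so $|\mathcal B(l+1)|\le C^{1/h}|\mathcal B(l)|$ for some $l$ with $h\le l<2h$. If $h$ is a sufficiently large constant multiple of $n$, then $\mathcal B(l)$ is an $n$-F{\o}lner set. Together with Theorem~\ref{t:known}(a) this gives $\Phi(n)=\Theta(n^\kappa)$. Now apply Theorem~\ref{t:main}(i,ii). \qed
\end{proof}

\begin{corollary}[Solvable groups]
Let $K*G$ be a domain with infinite $K_0$. If $G$ is polycyclic of exponential growth, then $T(m)\simeq e^m$. If $G=\mathbb Z\wr\mathbb Z^d$, then $T(m)\simeq m^{m^d}$. If $G=G_h$, then $\exp_h\preceq T$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{t:main}(ii) with Theorem~\ref{t:known}(c,d). \qed
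\end{proof}

\begin{remark}
For $G=G_3$ even straight-line programs do not give short output. An element obtained from $K$ and the $\bar s_i^{\pm1}$ by $l$ ring operations has support in $\mathcal B(2^l)$. So it has at most $(2r+1)^{2^l}$ terms, and in the worst case $l$ must be at least exponential in $m$.
\end{remark}

The lower bound also passes to differential operators, by degeneration.

\begin{corollary}[Weyl and enveloping algebras]
Let $R$ be the Weyl algebra over $\mathbb C$ with $q$ generators $z_1,\dots,z_q$, or the enveloping algebra of a complex Lie algebra with basis $z_1,\dots,z_q$. Define $T(m)$ for matrices with entries in the span of $1,z_1,\dots,z_q$, counting terms in the basis of ordered monomials $z^\mu$. Then $T(m)=\Theta(m^q)$.
\end{corollary}

\begin{proof}
These rings are Noetherian domains, hence Ore domains. Let $X=Y$ consist of the elements of degree less than $qm$, and $X'=Y'$ of those of degree at most $qm$. The ratio of the dimensions is $1+1/m$. So Theorem~\ref{t:alg} gives $T(m)=O(m^q)$.

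For the lower bound let $r=q$, let $\Phi$ be the F{\o}lner function of $\mathbb Z^q$ with its standard generators, and let $m\ge2q(q+1)n$. Let $E\subset\mathbb N^q$ be nonempty with $|E|<\Phi(n)$. The matrix $H$ of Corollary~\ref{c:int} over $\mathbb C[\mathbb Z^q]$ is injective on vectors with support in $E$. Replace each $\bar s_i$ in $H$ by $\lambda z_i$, with $\lambda\ne0$, and call the result $H_\lambda$.

We have $z_iz^\mu=z^{\mu+e_i}+(\hbox{terms of degree at most }|\mu|)$. So in the basis $\lambda^{|\mu|}z^\mu$ the matrix of $H_\lambda$ on $E$ is a polynomial in $\lambda$. Its constant term is the matrix of $H$ on $E$, with some zero rows added. Hence $H_\lambda$ is injective on $E$ for some $\lambda\neq0$. Thus, for a matrix over $R$ with indeterminate coefficients, some minor of order $N|E|$ of the restriction to $E$ is a nonzero polynomial. Its coefficients lie in the subfield generated by the finitely many structure constants of $R$.

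Choose the coefficients of $A$ in $\mathbb C$ algebraically independent over this subfield. Then $A$ has properties ($\alpha$) and ($\beta$). The second half of the proof of Theorem~\ref{t:gen} applies with $z_i$ in place of $\bar s_i$. It gives $T(m)\ge\frac12\Phi(n)$, and $\Phi(n)=\Theta(n^q)$. \qed
\end{proof}

An abelian Lie algebra gives the ring $\mathbb C[z_1,\dots,z_q]$. So for fixed $q$ and matrices of degree one, the worst-case number of terms in the minors used in \cite{MS} is optimal up to a constant factor.

\section{Example of triangular decomposition with a shift and a dilation}

Let $(\sigma f)(x)=f(x+1)$ and $(\tau f)(x)=f(x/2)$. Then $\tau\sigma=\sigma^2\tau$. The group $G=\langle\sigma,\tau\rangle$ is the Baumslag--Solitar group $BS(1,2)$. It is solvable and left orderable, so $R=\mathbb Q[G]$ is an Ore domain. Put
$$
a=\sigma-1,\quad b=\tau-1,\quad c=(\sigma+1)\tau-1,\quad e=\tau-\sigma-1,\quad h=1-\sigma^2 .
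$$
The defining relation gives $ba=ac$ and $ea+hb=0$. Consider
$$
A=\left(\begin{array}{ccc}a&b&0\\a&b&1\\b&0&0\end{array}\right).
$$
Its pivots are $(1,1)$, $(2,3)$, $(3,2)$. As eliminating vectors we can take
$$
\begin{array}{lll}
w^1=(1,0,0)^{\mathsf T},\quad& w^2=(0,0,1)^{\mathsf T},\quad& w^3=(-c,a,0)^{\mathsf T},\\[2pt]
y^1=(1,0,0),& y^2=(-1,1,0),& y^3=(e,0,h).
\end{array}
$$
Then $\delta_1=a$, $\delta_2=1$ and $\delta_3=-hbc=eba$. Lemma~\ref{l:elim} gives
$$
A=\left(\begin{array}{ccc}a&0&0\\a&1&0\\b&0&-bc\end{array}\right)
\left(\begin{array}{ccc}a^{-1}&0&0\\0&0&1\\0&(eba)^{-1}&0\end{array}\right)
\left(\begin{array}{ccc}a&b&0\\0&eb&0\\0&0&1\end{array}\right).
$$
For instance, entry $(3,2)$ of the product is $ba^{-1}b-bca^{-1}=0$.

For larger matrices the algorithm can use the $n$-F{\o}lner sets
$$
F=\{\tau^{-j}\sigma^l:\ 0\le j<n,\ 0\le l<n2^n\},
$$
since $\sigma\tau^{-j}\sigma^l=\tau^{-j}\sigma^{l+2^j}$. They have $n^22^n$ elements. The group has exponential growth, so $T(m)\simeq e^m$ by Theorems \ref{t:known}(a) and \ref{t:main}. The same holds for operators with coefficients in $\mathbb Q(x)$. For two independent commuting shifts, Corollary~\ref{c:poly} gives $T(m)=\Theta(m^2)$.

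\section{Conclusion}

For a domain $K*G$ with a finitely generated amenable group and infinitely many constants, the F{\o}lner function of $G$ determines the number of terms in fraction-free triangular decomposition. Given F{\o}lner sets of optimal size, the algorithm of Section~\ref{s:alg} attains this number up to constant factors in the value and the argument. We have counted operations in $K$ and have not estimated the size of the coefficients. For a finite field of constants our two bounds differ, and we do not know whether $T\simeq\Phi$ holds there as well.

\end{document}
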